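# Semi-supervised linear regression without model or eigenvalue assumptions: optimal rates in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Zhang (2023) showed that unlabeled covariates reduce the bias in estimating one coefficient of a high-dimensional regression. With $n$ labeled and $N$ total samples, their bias bound is $s\log d/(Nn)^{1/2}$, for a well-conditioned Gaussian design with an $s$-sparse precision row. We improve it to $\min\{\ell/(Nn)^{1/2},(\ell/N)^{1/2}\}$, where $\ell=r\log(ed/r)$ and $r$ is the smaller of $s$ and the sparsity of the slope. The covariance of the controls is arbitrary, no conditional mean has to be linear, and slightly more than four moments suffice. Root-$n$ inference is valid when $N\gg\ell\min(\ell,n)$. When $d$ exceeds $N$ polynomially, this order is necessary even in the Gaussian model. Under a lower eigenvalue bound, a polynomial-time version needs no knowledge of the sparsity.

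## 1. Introduction

Health records and genetic databases often contain covariates for many individuals and a validated outcome for only a few. We model such data by i.i.d. labeled pairs $(Y_i,X_i)_{i\in\mathcal I}$ and independent unlabeled vectors $(X_i)_{i\in\mathcal J}$ with the same covariate law. Write $n=|\mathcal I|$, $N=n+|\mathcal J|$, and $X=(Z,W^\top)^\top\in\mathbb R^p$, where $Z$ is the primary predictor and $p=d+1$.

Most work on semi-supervised regression uses unlabeled samples to reduce variance under misspecification (Chakrabortty and Cai, 2018; Deng et al., 2024; Ying et al., 2026). Chen and Zhang (2023) found that they also reduce regularization bias.

To state their result, let $\Sigma=E(XX^\top)$ be invertible and let $\gamma^*=\Sigma^{-1}E(XY)$. The target is $\theta=e_1^\top\gamma^*$. Let $\beta^*$ be the population slope of $Z$ on $W$, and put $s=\|\beta^*\|_0$, $k=\|\gamma^*\|_0$ and $\sigma_Y^2=E(Y^2)$. For Gaussian data with the eigenvalues of $\Sigma$ bounded above and below, their SS-SR estimator satisfies
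$$\hat\theta_{\rm SR}-\theta=O_p\big[\sigma_Y\{n^{-1/2}+s\log d/(Nn)^{1/2}\}\big]\quad\text{if }s\log d\ll(Nn)^{1/2}.\tag{1}$$
It is asymptotically normal if $N\gg s^2\log^2d$ and the signal-to-noise ratio is bounded. At $N=n$, (1) is the supervised minimax rate of Bradic et al. (2022). For general $N$, their lower bound covers only the term $n^{-1/2}$.

This leaves a question: *how many unlabeled samples does root-$n$ inference require, and does the answer depend on the model and eigenvalue assumptions?* We determine the required order when $d$ exceeds $N$ polynomially, and show that it is the same with and without these assumptions.

Throughout, $n,d\to\infty$, and the distribution may change along the sequence. We write $\|b\|_\Gamma=(b^\top\Gamma b)^{1/2}$ and $\|U\|_{L_q}=(E|U|^q)^{1/q}$. Constants $C,c>0$ depend only on the constants in the assumptions and on fixed tuning constants.

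## 2. Semi-supervised inference under arbitrary designs

Define the projection residuals
$$\varepsilon=Y-X^\top\gamma^*,\qquad v=Z-W^\top\beta^*,$$
with second moments $\sigma_\varepsilon^2$ and $\sigma_v^2$. Neither $E(\varepsilon\mid X)$ nor $E(v\mid W)$ is assumed to vanish. Let $\omega^*=\Sigma^{-1}e_1=(1,-\beta^{*\top})^\top/\sigma_v^2$, so that $\|\omega^*\|_\Sigma=1/\sigma_v$.

**Assumption 1 (Moments and identification).** For constants $q>4$ and $\kappa\ge2$, we have $\|X^\top b\|_{L_q}\le\kappa\|b\|_\Sigma$ for all $b$, $\|\varepsilon\|_{L_q}\le\kappa\sigma_\varepsilon$, and $\kappa^{-2}\le\sigma_v^2\le E(Z^2)\le\kappa^2$.

This assumption is invariant under every invertible linear transformation of $W$, so it places no restriction on the eigenvalues of $E(WW^\top)$. It holds in the setting of (1).

### 2.1 The semi-supervised balanced estimator

For any vectors $\gamma$ and $\omega$,
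$$e_1^\top\gamma+E\{\omega^\top X(Y-X^\top\gamma)\}-\theta=-(\omega-\omega^*)^\top\Sigma(\gamma-\gamma^*).\tag{2}$$
This identity underlies debiased estimation (Zhang and Zhang, 2014; Chernozhukov et al., 2022). If one error on the right is sparse, the other need not be small. It only has to be nearly $\Sigma$-orthogonal to sparse vectors. We call an estimate with this property *balanced*.

Choose a scale $\tau>0$ and an integer $1\le r\le d$. Both nuisance vectors solve an equation $\Sigma u^*=a+E(XR)$:

- $(a,R)=(0,Y/\tau)$ gives $u^*=\gamma^*/\tau$;
- $(a,R)=(e_1,0)$ gives $u^*=\omega^*$.

In each case $g(u)=a+X(R-X^\top u)$ has mean $\Sigma(u^*-u)$.

Split $\mathcal I$ into halves $\mathcal I_1$ and $\mathcal I_2$. Form three equal training batches, each containing a third of $\mathcal I_2$ and a third of $\mathcal J$, and discard any remainder. The first problem uses the $h\asymp n$ labeled observations in a batch. The second uses all $h\asymp N$ covariate vectors in it.

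**Step 1: a dictionary.** Let $\bar r=\min(2r+2,p)$. In the first batch, let $\hat Q(b)$ be the smallest number exceeded by at most a fraction $1/(4\kappa^4)$ of all the values $|X_i^\top b|$. Choose a positive definite $\Gamma$ with
$$\|b\|_\Gamma/2\le\hat Q(b)\le2\kappa^2\|b\|_\Gamma\quad\text{whenever }\|b\|_0\le\bar r,\tag{3}$$
or take $\Gamma=I$ if none exists. For each set $T$ of $\bar r$ coordinates, let
$$B_T=\{b:\operatorname{supp}(b)\subseteq T,\ \|b\|_\Gamma\le1/(4\kappa^2)\}.$$
By the volume bound for nets, there is a symmetric set $\mathcal D_T\subset B_T$ with $B_T\subseteq\mathcal D_T+B_T/2$ and $|\mathcal D_T|\le2\cdot5^{\bar r}$. Put $\mathcal D=\bigcup_T\mathcal D_T$.

For each problem, define
$$L=\log(|\mathcal D|h),\qquad\lambda=(L/h)^{1/2}.$$
If $\lambda>1/5$, return $\tilde u=0$. Otherwise continue.

**Step 2: a pilot estimate.** In the second batch, compute median-of-means estimates with $\lceil24L\rceil$ blocks: $\hat\xi_b$ of $b^\top\{a+E(XR)\}$ and $\hat G_{bb'}$ of $b^\top\Sigma b'$, for $b,b'\in\mathcal D$. For $z\in\mathbb R^{\mathcal D}$, write $u(z)=\sum_bz_bb$. Set $\hat u=u(\hat z)$, where
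$$\hat z\in\mathop{\arg\min}_{z:\ \|u(z)\|_0\le r+1}\big\{\|\hat\xi-\hat Gz\|_\infty+A_0\lambda\|z\|_1\big\}.\tag{4}$$

**Step 3: balancing.** Let $\phi(x)=1+x+x^2/2$ and $w_0(b)=1/(|\mathcal D|h)$. Let $g_t$ be $g$ evaluated at the $t$th observation of the third batch. For $t=1,\dots,h$, set
$$\begin{gathered}
\pi_t(b)=\frac{w_{t-1}(b)}{1+\sum_{b'}w_{t-1}(b')},\qquad u_t=\hat u+\frac1{A\lambda}\sum_{b\in\mathcal D}\pi_t(b)\,b,\\
w_t(b)=w_{t-1}(b)\,\frac{\phi\{\lambda b^\top g_t(u_t)/A\}}{1+\lambda^2}.
\end{gathered}\tag{5}$$
Return $\tilde u=h^{-1}\sum_tu_t$. The constant $A_0$, and then the constant $A$, are chosen sufficiently large.

Denote the two outputs by $\tilde\gamma/\tau$ and $\tilde\omega$. The *semi-supervised balanced (SS-B) estimator* is
$$\hat\theta_{\rm B}=e_1^\top\tilde\gamma+|\mathcal I_1|^{-1}\sum_{i\in\mathcal I_1}\psi_i,\qquad\psi_i=\tilde\omega^\top X_i(Y_i-X_i^\top\tilde\gamma).\tag{6}$$
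Let $\hat\sigma^2$ be the sample variance of $(\psi_i)_{i\in\mathcal I_1}$.

### 2.2 Theoretical properties

Define
$$\ell=r\log(ed/r),\qquad\mathcal B(\ell)=\min\big\{\ell/(Nn)^{1/2},\ (\ell/N)^{1/2},\ 1\big\}.$$

**Theorem 1.** *Let Assumption 1 hold, $\tau\ge\sigma_Y$, $\min(s,k)\le r$ and $\ell\ll N$. Then*
$$\hat\theta_{\rm B}-\theta=O_p\big[\tau\{n^{-1/2}+\mathcal B(\ell)\}\big].$$

Take $\tau\asymp\sigma_Y$, a scale that the tuning of SS-SR also uses. Theorem 1 then improves (1) even for well-conditioned Gaussian designs:

- The sparsity $s$ is replaced by $\min(s,k)$, and we need not know which vector is sparse.
- When $\ell>n$, the bias bound is smaller by a further factor $(n/\ell)^{1/2}$. In this regime the outcome regression can be left unfitted.
- Consistency extends from $s\log d\ll(Nn)^{1/2}$ to $\ell\ll N$.

**Theorem 2.** *In addition, let $\operatorname{var}(Y\mid X)\ge c\tau^2$ almost surely and $N\gg\ell\min(\ell,n)$. Then $\hat\sigma=O_p(\tau)$ and*
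$$|\mathcal I_1|^{1/2}(\hat\theta_{\rm B}-\theta)/\hat\sigma\xrightarrow{\rm d}N(0,1).$$

For Gaussian data and $\tau\asymp\sigma_Y$, the variance condition is the bounded signal-to-noise condition used for SS-SR. As an illustration, let $N=n^3$ and ignore logarithms. The guarantee for SS-SR needs $s\ll n^{3/2}$, whereas Theorem 2 needs $\min(s,k)\ll n^2$. It permits $k\gg n$ and $s\gg N$ simultaneously, so each nuisance vector may have far more nonzero entries than there are observations to estimate it.

We next show optimality. Fix $C_\Sigma>1$. Let $\mathcal G(s,k)$ contain the centered Gaussian laws for which the eigenvalues of $\Sigma$ lie in $[C_\Sigma^{-1},C_\Sigma]$, $1/2\le\sigma_\varepsilon^2\le\sigma_Y^2\le1$, $\|\beta^*\|_0\le s$ and $\|\gamma^*\|_0\le k$.

**Theorem 3.** *Fix $\alpha\in(0,1)$. Let $1\le s\le d$, $k\ge2$ and $r=\min(s,k)$.*

*(a) If $r\min(r,n)\le d^{1-\alpha}$, then for some $c=c(\alpha,C_\Sigma)>0$,*
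$$\liminf\ \inf_{\hat\theta}\sup_{\mathcal G(s,k)}P\big[|\hat\theta-\theta|\ge c\{n^{-1/2}+\mathcal B(\ell)\}\big]\ge1/3.$$

*(b) If $d\ge N^{1+\alpha}$, then a uniformly root-$n$ consistent estimator over $\mathcal G(s,k)$ exists if and only if $\ell\min(\ell,n)=O(N)$.*

Thus both branches of the bias in Theorem 1 are unavoidable in the range of part (a). Part (b) has no further restriction on the sparsity.

## 3. Improved computation and efficiency under a lower eigenvalue bound

Steps 1 and 2 enumerate supports and require $r$. The following condition removes both requirements. It leaves the largest eigenvalue free, and so allows equicorrelated and factor designs.

**Assumption 2.** $\lambda_{\min}(\Sigma)\ge1/C_\Sigma$ and $\max_j\Sigma_{jj}\le C_\Sigma$.

### 3.1 The semi-supervised balanced Lasso estimator

Take $\mathcal D=\{\pm C_\Sigma^{-1/2}e_j:j\le p\}$. In the second batch, put $\nu_j=1+(h^{-1}\sum_iX_{ij}^4)^{1/2}$ and $|u|_\nu=\sum_j\nu_j|u_j|$. Replace (4) by
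$$\hat u\in\mathop{\arg\min}_u\Big\{h^{-1}\sum_i(R_i-X_i^\top u)^2-2a^\top u+2A_0\lambda|u|_\nu\Big\},\tag{7}$$
with $\hat u=0$ if there is no minimizer. Equations (5) and (6) then define the *balanced Lasso estimator* $\hat\theta_{\rm BL}$. It costs two convex programs and $O(Nd)$ further operations.

Exchanging $\mathcal I_1$ and $\mathcal I_2$ gives a second estimate. Let $\bar\theta_{\rm BL}$ be the average of the two, weighted by the sizes of their evaluation halves.

### 3.2 Theoretical properties

**Theorem 4.** *Let Assumptions 1 and 2 hold and $\log d\ll n$. Put $r=\max\{1,\min(s,k)\}$.*

*(a) Theorems 1 and 2 hold for $\hat\theta_{\rm BL}$ with $\ell$ replaced by $r\log d$. If $k\ll n/\log d$, the condition $\tau\ge\sigma_Y$ can be weakened to $\tau\ge\sigma_\varepsilon$.*

*(b) If $\tau\ge\sigma_\varepsilon$, $k\ll n/\log d$, $s\ll N/\log d$ and $r\ll N^{1/2}/\log d$, then*
$$n^{1/2}(\bar\theta_{\rm BL}-\theta)=n^{-1/2}\sum_{i\in\mathcal I}v_i\varepsilon_i/\sigma_v^2+o_p(\tau).$$

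With $\tau\asymp\sigma_\varepsilon$, this also improves Theorem 3 of Chen and Zhang (2023). Their Gaussian bias bound $\min\{k\log d/n,\ s\log d/(Nn)^{1/2}\}$ becomes $\min(k,s)\log d/(Nn)^{1/2}$. Part (b) gives the same limiting variance as theirs under weaker sparsity conditions.

## 4. Discussion

When $d$ exceeds $N$ polynomially, the order $\ell\min(\ell,n)$ is necessary for well-conditioned Gaussian data and sufficient under Assumption 1 alone. We do not claim optimality outside the ranges of Theorem 3, in particular when $d\lesssim N$. The estimator for arbitrary designs is not computationally practical. We have not treated covariate shift, and the tuning constants have not been optimized or studied numerically.

---

# Supplementary Materials

## S1. Comparison with existing methods

**Comparison with Chen and Zhang (2023).** SS-SR balances empirical moments and reuses the same covariates in its correction term. Its analysis, including the sub-Gaussian extension, therefore uses $E(v\mid W)=0$. Their doubly robust variant allows both models to be misspecified, but needs $sk\log^2d\ll N$ for inference. All these results assume two-sided eigenvalue bounds. Recursion (5) balances population moments, so no conditional mean enters our analysis.

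**Comparison with other debiasing methods.** Empirical balancing for debiasing appears in Javanmard and Montanari (2014). In supervised problems, Bradic et al. (2019) and Liu et al. (2023) obtain root-$n$ inference when just one nuisance is sufficiently sparse, with sparsity imposed on a conditional mean. Ying et al. (2026) allow misspecification in the semi-supervised setting and reduce variance, under sparsity of both the slope and the precision matrix.

**Comparison with multiaccuracy and online learning.** Population balance is called multiaccuracy in learning theory (Hébert-Johnson et al., 2018). Kim et al. (2019) obtain it by post-processing, and Kim et al. (2022) use it to control estimation bias. Gupta et al. (2021) and Okoroafor et al. (2025) use online learning to obtain it. Our recursion combines exponentiated gradients (Kivinen and Warmuth, 1997), small initial weights as in parameter-free learning (Orabona and Pál, 2016), and the polynomial $\phi$ of Catoni (2012). The point of Lemma S3 is that a linear predictor can be balanced under weak moments, for any $\Sigma$, while an accurate pilot moves very little.

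Step 1 uses the small-ball method (Lecué and Mendelson, 2017). Program (4) is related to the selector of Rosenbaum and Tsybakov (2010), and (7) to the Riesz Lasso of Chernozhukov et al. (2022). The lower bound adapts the sparse mixtures of Cai and Guo (2017) and Bradic et al. (2022) by conditioning on the unlabeled sample.

## S2. Justification of the minimax lower bound

**Proof of Theorem 3(a).** First take $\Sigma=I$ and $Y=\pm Z/(8n^{1/2})+\varepsilon$ with $\sigma_\varepsilon^2=1/2$. The two data laws have Kullback–Leibler divergence $1/16$, and hence total variation distance below $1/3$. The two-point bound gives the term $n^{-1/2}$. It remains to obtain $\mathcal B(\ell)$.

*Step (1): the priors.* Let $t=\min(s,k-1)\ge r/2$. Form $t$ disjoint blocks of $D=\lfloor d/t\rfloor$ coordinates. Let $\delta\in\{0,1\}^d$ select one coordinate from each block, uniformly and independently. For a small constant $c_0\le\alpha/20$, put
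$$\rho_h^2=c_0\min(\log d/h,\ 1/t),\qquad h\in\{n,N\}.$$
For $\varsigma=\pm1$ and independent standard Gaussian $Z,U\in\mathbb R$ and $G\in\mathbb R^d$, set
$$W=\rho_NZ\delta+G,\qquad Y=\varsigma\rho_n\delta^\top G+(1-\rho_n^2t)^{1/2}U.$$
Then
$$\beta^*=\frac{\rho_N\delta}{1+\rho_N^2t},\qquad\gamma^*=\varsigma\rho_n(-\rho_Nt,\delta^\top)^\top.$$
Also $\sigma_Y=1$, $\sigma_\varepsilon^2\ge1-c_0$ and $\|\Sigma-I\|_{\rm op}\le2c_0^{1/2}$. These laws lie in $\mathcal G(s,k)$ when $c_0$ is small. Moreover $\theta=-\varsigma\rho_N\rho_nt$, and $\rho_N\rho_nt\ge c\mathcal B(\ell)$. It suffices to show that the total variation distance between the two mixtures over $\delta$ tends to zero.

*Step (2): one labeled observation.* Fix $\varsigma$. The covariance of $(Z,Y,W)$ is $I+H_\delta$, where $H_\delta=P_\delta FP_\delta^\top$. Here $P_\delta$ has columns $(\rho_N,\varsigma\rho_n,0^\top)^\top$ and $(0,0,\delta^\top)^\top$, and
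$$F=\begin{pmatrix}0&1\\1&\rho_N^2\end{pmatrix}.$$
Let $f_\delta$ be the corresponding density and $f_0$ the standard Gaussian density. With $J=\delta^\top\delta'$, we have $P_\delta^\top P_{\delta'}=\operatorname{diag}(\rho_N^2+\rho_n^2,J)$. Since $\|H_\delta\|_{\rm op}<1$, Gaussian integration gives
$$\int\frac{f_\delta f_{\delta'}}{f_0}=\det(I-H_\delta H_{\delta'})^{-1/2}=\big[\{1-(2\rho_N^2+\rho_n^2)J\}(1-\rho_n^2J)\big]^{-1/2}\le e^{6\rho_n^2J}.$$
The inequality uses $\rho_N\le\rho_n$ and $3\rho_n^2t\le1/2$.

*Step (3): conditioning.* The law of the unlabeled sample $\mathcal U$ does not depend on $\varsigma$. Let $\chi^2(\mathcal U)$ be the chi-square divergence of the conditional law of the labeled sample from $f_0^{\otimes n}$. By Step (2),
$$1+\chi^2(\mathcal U)\le E(e^{yJ}\mid\mathcal U),\qquad y=6n\rho_n^2,$$
where $\delta,\delta'$ are independent draws from the posterior given $\mathcal U$.

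Now condition only on $\mathbf Z=(Z_i)_{i\in\mathcal J}$, and put $x=\rho_N^2\|\mathbf Z\|_2^2$. The blocks are independent, so $J$ is binomial with $t$ trials and some success probability $\pi$. Within a block, the posterior weights are proportional to
$$\Lambda_j=\exp\Big(\rho_N\sum_{i\in\mathcal J}Z_iW_{ij}-x/2\Big).$$
By Bayes' rule, one posterior draw may be replaced by the true $\delta$ without changing the joint law. Label the true coordinate $1$. The $\Lambda_j$ are then independent, with $E\Lambda_1=e^x$ and $E\Lambda_j^{-1}=e^x$ for $j>1$. The arithmetic–harmonic mean inequality gives
$$\pi=E\frac{\Lambda_1}{\sum_j\Lambda_j}\le\frac{E\Lambda_1\sum_{j>1}E\Lambda_j^{-1}}{(D-1)^2}=\frac{e^{2x}}{D-1}.$$

With probability tending to one, $\|\mathbf Z\|_2^2\le2N$, and then $e^{2x+y}\le d^{10c_0}$. For large $d$ we also have $D-1\ge d/(2t)$ and $ty\le6\min(t,n)\log d$. Therefore
$$\log E(e^{yJ}\mid\mathbf Z)\le t\pi ye^y\le12\,t\min(t,n)\,d^{10c_0-1}\log d\le12d^{-\alpha/2}\log d\to0.$$
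Both mixtures thus approach the same product law in total variation. ∎

**Proof of Theorem 3(b).** Since $\ell\ge\log d\to\infty$, the condition $\ell\min(\ell,n)=O(N)$ implies $\ell\ll N$ and $\mathcal B(\ell)=O(n^{-1/2})$. Theorem 1 holds along every sequence of laws, which gives sufficiency.

Otherwise, along a subsequence, $\ell\min(\ell,n)/N\to\infty$, and so $n^{1/2}\mathcal B(\ell)\to\infty$. Define $\alpha'$ by $(1+\alpha)(1-\alpha')=1+\alpha/2$. If $r\min(r,n)\le d^{1-\alpha'}$, apply (a). If not, let $r'$ be the largest integer with $r'\min(r',n)\le d^{1-\alpha'}$. Then $r'\min(r',n)\ge d^{1-\alpha'}/4\gg N$. Applying (a) to $\mathcal G(r',r')\subseteq\mathcal G(s,k)$ again rules out the root-$n$ rate. ∎

## S3. Auxiliary lemmas

Assumption 1 is in force, and $(a,R)$ is either problem of Section 2.1. Put $\zeta=R-X^\top u^*$, so that $a=-E(X\zeta)$. We always have $\tau\ge\sigma_\varepsilon$, which gives $\|\zeta\|_{L_q}\le\kappa^2$. Also $\|u^*\|_\Sigma\le\kappa$ for the second problem, and for the first when $\tau\ge\sigma_Y$.

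Define
$$\|u\|_{\mathcal D}=\min\{\|z\|_1:u(z)=u\},\qquad\|x\|_{\mathcal D^*}=\max_{b\in\mathcal D}|b^\top x|,$$
so that $|u^\top x|\le\|u\|_{\mathcal D}\|x\|_{\mathcal D^*}$. Since $\phi>0$ and $\phi(x)\phi(-x)=1+x^4/4$,
$$1/\phi(x)\le\phi(-x)\le\exp(-x+x^2/2).\tag{S1}$$

**Lemma S1.** *The dictionary of Step 1 satisfies $\log|\mathcal D|\le C\ell$. If $\ell\ll N$, then with probability tending to one,*
$$\max_{b\in\mathcal D}\|b\|_\Sigma\le1,\qquad\|u\|_{\mathcal D}\le K\|u\|_\Sigma\le K^2\|\Sigma u\|_{\mathcal D^*}\ \text{ whenever }\|u\|_0\le\bar r,\tag{S2}$$
*where $K=32\kappa^4$.*

**Lemma S2.** *Fix $\mathcal D$ satisfying (S2). Let $\lambda\le1/5$, $\|u^*\|_\Sigma\le\kappa$ and $A_0\ge30\kappa^3$. With probability at least $1-h^{-3}$, the pilot (4) satisfies $\|\hat u-u^*\|_\Sigma\le C$. If $\|u^*\|_0\le r+1$, then on the same event*
$$\|\hat u-u^*\|_\Sigma+\|\hat u-u^*\|_{\mathcal D}\le C\lambda.$$

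**Lemma S3.** *Fix a finite symmetric $\mathcal D$ with $\max_{b\in\mathcal D}\|b\|_\Sigma\le1$, and a pilot with error $\eta=\|\hat u-u^*\|_\Sigma$. If $L\ge1$, $\lambda\le1$ and $A\ge2\kappa^3(1+\eta)$, the output of (5) satisfies*
$$E\|\tilde u-u^*\|_\Sigma^2+A\lambda\,E\|\tilde u-\hat u\|_{\mathcal D}\le\eta^2+4/h,\tag{S3}$$
$$E\|\Sigma(\tilde u-u^*)\|_{\mathcal D^*}\le A(9+3\eta^2)\lambda.\tag{S4}$$

**Lemma S4** (Oliveira, 2013, Theorem 3.1). *Let $\hat\Sigma$ be the sample second-moment matrix of $h$ i.i.d. copies of $V\in\mathbb R^j$, and let $\Sigma_V=E(VV^\top)$. Suppose $\|V^\top b\|_{L_4}\le\kappa\|b\|_{\Sigma_V}$ for all $b$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\hat\Sigma\succeq\Big(1-7\kappa^2\big[\{j+2\log(2/\delta)\}/h\big]^{1/2}\Big)\Sigma_V.$$

**Lemma S5.** *In the setting of Section 3, let $\lambda\to0$, $r_*=\max(1,\|u^*\|_0)$ and $\varrho=\min(1,r_*^{1/2}\lambda)$. Suppose $\|u^*\|_\Sigma\le\kappa$ or $r_*\lambda^2\to0$. Then the pilot (7) satisfies $\|\hat u-u^*\|_\Sigma\le C$ with probability tending to one, and*
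$$\|\hat u-u^*\|_\Sigma=O_p(\varrho),\qquad\|\hat u-u^*\|_1=O_p(r_*^{1/2}\varrho).$$

## S4. Proof of auxiliary lemmas

**Proof of Lemma S1.** There are at most $(ep/\bar r)^{\bar r}\le e^{8\ell}$ supports, which bounds $|\mathcal D|$.

For a fixed support $T$, the sets $\{x:|x^\top b|>y\}$ are unions of two half-spaces in $\bar r$ dimensions. They form a class of VC dimension $O(\bar r)$. The VC inequality (Vershynin, 2018, Section 8.3), with the bounded differences inequality, bounds the uniform difference between their empirical and true probabilities by $C\{(\bar r+9\ell)/h\}^{1/2}$, except with probability $e^{-9\ell}$. By a union bound, this difference is $o(1)$ for all supports with probability at least $1-e^{-\ell}$.

For $b\ne0$, the Paley–Zygmund and Markov inequalities give
$$P(|X^\top b|>\|b\|_\Sigma/2)\ge\frac9{16\kappa^4},\qquad P(|X^\top b|>2\kappa^2\|b\|_\Sigma)\le\frac1{16\kappa^4}.$$
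On the preceding event, $\Sigma$ therefore satisfies (3). Hence $\Gamma$ exists, and $\|b\|_\Gamma$ and $\|b\|_\Sigma$ differ by a factor of at most $4\kappa^2$ on $\bar r$-sparse vectors. This proves the first part of (S2).

Iterating $B_T\subseteq\mathcal D_T+B_T/2$ shows that $\|b\|_{\mathcal D}\le2$ on $B_T$. Thus $\|u\|_{\mathcal D}\le8\kappa^2\|u\|_\Gamma\le K\|u\|_\Sigma$. The last inequality follows from $\|u\|_\Sigma^2\le\|u\|_{\mathcal D}\|\Sigma u\|_{\mathcal D^*}$. ∎

**Proof of Lemma S2.** Since $\|R\|_{L_4}\le2\kappa^2$, every variable averaged in Step 2 has standard deviation at most $2\kappa^3$. Each block has at least $1/(50\lambda^2)$ observations. By Chebyshev's inequality, a block mean errs by more than $30\kappa^3\lambda$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-3L}$.

There are at most $2|\mathcal D|^2$ estimates. Thus, with probability at least $1-h^{-3}$, for all $z$,
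$$\Big|\|\hat\xi-\hat Gz\|_\infty-\|\Sigma\{u(z)-u^*\}\|_{\mathcal D^*}\Big|\le A_0\lambda(1+\|z\|_1).$$
By (4), every feasible $z$ then satisfies
$$\|\Sigma(\hat u-u^*)\|_{\mathcal D^*}\le\|\Sigma\{u(z)-u^*\}\|_{\mathcal D^*}+2A_0\lambda(1+\|z\|_1).$$

Take $z=0$. Since $\|\Sigma u^*\|_{\mathcal D^*}\le\kappa$, we get $\|\Sigma\hat u\|_{\mathcal D^*}\le C$, and (S2) gives $\|\hat u\|_\Sigma\le C$.

If $\|u^*\|_0\le r+1$, take $z$ with $u(z)=u^*$ and $\|z\|_1\le K\kappa$. Then $\|\Sigma(\hat u-u^*)\|_{\mathcal D^*}\le C\lambda$, and (S2) applies to the $\bar r$-sparse vector $\hat u-u^*$. ∎

**Proof of Lemma S3.** Write
$$c_t=u_t-\hat u,\qquad\mu_t=\sum_b\pi_t(b)\le1,\qquad x_t(b)=\lambda b^\top g_t(u_t)/A.$$
Let $E_t$ denote expectation given the first $t-1$ observations, which determine $u_t$. We have
$$b^\top g(u)=X^\top b\,\zeta-E(X^\top b\,\zeta)-X^\top b\,X^\top(u-u^*).$$
Its $L_2$ norm at $u=u_t$ is at most $\kappa^3+\kappa^2(\eta+\|c_t\|_\Sigma)$. Hence
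$$E_tx_t(b)=\lambda b^\top\Sigma(u^*-u_t)/A,\qquad E_tx_t(b)^2\le\lambda^2(1+\|c_t\|_\Sigma^2).\tag{S5}$$

*The total weight.* Let $\Phi_t=\log\{1+\sum_bw_t(b)\}$. Since $\log(1+y)\le y$,
$$(1+\lambda^2)(\Phi_t-\Phi_{t-1})\le\sum_b\pi_t(b)\{x_t(b)+x_t(b)^2/2-\lambda^2\}.$$
By the definition of $u_t$, and since $u^*-\hat u=c_t+(u^*-u_t)$,
$$\sum_b\pi_t(b)E_tx_t(b)=\lambda^2c_t^\top\Sigma(u^*-u_t)=\frac{\lambda^2}2\big(\eta^2-\|u_t-u^*\|_\Sigma^2-\|c_t\|_\Sigma^2\big).$$
Because $\mu_t\le1$, the negative term $-\|c_t\|_\Sigma^2$ absorbs the corresponding second-moment term in (S5). Therefore
$$E_t(\Phi_t-\Phi_{t-1})\le\frac{\lambda^2}{2(1+\lambda^2)}\big(\eta^2-\|u_t-u^*\|_\Sigma^2-\mu_t\big).$$
Sum over $t$, and use $h\lambda^2=L$, $\Phi_0\le1/h$ and $\Phi_h\ge0$. This gives
$$h^{-1}\sum_tE\big(\|u_t-u^*\|_\Sigma^2+\mu_t\big)\le\eta^2+4/h,\qquad E\Phi_h\le1+L\eta^2/2.\tag{S6}$$
Since $A\lambda\|c_t\|_{\mathcal D}\le\mu_t$, convexity proves (S3).

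*The individual weights.* Define
$$M(b)=\prod_{t=1}^h\frac{\exp\{E_tx_t(b)-\lambda^2(1+\|c_t\|_\Sigma^2)/2\}}{\phi\{x_t(b)\}}.$$
By (S1), $E_t[1/\phi\{x_t(b)\}]\le1-E_tx_t(b)+E_tx_t(b)^2/2$. With (S5), this shows that each factor has conditional mean at most one. Thus $EM(b)\le1$, and Jensen's inequality gives
$$E\max_b\log M(b)\le\log|\mathcal D|\le L.$$
On the other hand, (5) gives
$$\sum_t\log\phi\{x_t(b)\}=\log w_h(b)+L+h\log(1+\lambda^2)\le\Phi_h+2L.$$
Consequently, for every $b\in\mathcal D$,
$$\frac{h\lambda}A\,b^\top\Sigma(u^*-\tilde u)\le\log M(b)+\Phi_h+2L+\frac L2\Big(1+h^{-1}\sum_t\|c_t\|_\Sigma^2\Big).$$
By (S6), $h^{-1}\sum_tE\|c_t\|_\Sigma^2\le4\eta^2+8$. Maximize over the symmetric set $\mathcal D$ and take expectations. The right side is then at most $L(9+3\eta^2)$, which proves (S4). ∎

**Proof of Lemma S5.** Let $\hat\Sigma$ be the sample second-moment matrix, and let $\bar g$ be the batch average of $g(u^*)$. Since $q>4$, the weak law of large numbers gives $h^{-1}\sum_i\zeta_i^4\le2\kappa^8$ and $\|u^*\|_{\hat\Sigma}^2\le2\|u^*\|_\Sigma^2$ with probability tending to one. We first show that, also with probability tending to one,
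$$|\bar g_j|\le C_1\lambda\nu_j\ \text{ for all }j,\qquad\|b\|_\Sigma^2\le2\|b\|_{\hat\Sigma}^2+C_2\lambda^2|b|_\nu^2\ \text{ for all }b.\tag{S7}$$

For the first bound, let $x_i=\pm\lambda e_j^\top g_i(u^*)$. These variables have mean zero and variance at most $C\lambda^2$. By (S1),
$$E\exp(x_i-x_i^2/2)\le E\phi(x_i)\le e^{C\lambda^2}.$$
With probability at least $1-1/h$, Markov's inequality therefore gives $\sum_ix_i\le\sum_ix_i^2/2+(C+1)L$ for all $2p$ choices of coordinate and sign. The Cauchy–Schwarz inequality gives $\sum_ix_i^2\le CL\nu_j$. Divide by $h\lambda$.

For the second bound, let $J=\lfloor c/\lambda^2\rfloor$ with $c$ small. Apply Lemma S4 with $\delta=e^{-JL}$ to every support of size $\min(J,p)$. With probability tending to one, $\hat H=\hat\Sigma-\Sigma/2$ is nonnegative on $J$-sparse vectors.

We extend this by Oliveira's transfer argument. Given the data and $b\ne0$, let $U$ equal $|b|_\nu\operatorname{sign}(b_j)e_j/\nu_j$ with probability $\nu_j|b_j|/|b|_\nu$. Then $EU=b$. The average $\bar U$ of $J$ independent copies is $J$-sparse. Since $\hat H_{jj}\le\nu_j^2$,
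$$0\le E(\bar U^\top\hat H\bar U)\le(1-1/J)\,b^\top\hat Hb+|b|_\nu^2/J.$$
This proves (S7).

Up to a constant, the objective in (7) is
$$\|u-u^*\|_{\hat\Sigma}^2-2\bar g^\top u+2A_0\lambda|u|_\nu.$$
For $A_0\ge2C_1$, it is coercive on the event (S7). By passing to subsequences, it suffices to consider two cases.

*Case (a): $r_*\lambda^2$ is bounded away from zero.* Here $\|u^*\|_\Sigma\le\kappa$ and $\varrho\asymp1$. Comparison with $u=0$ gives
$$\|\hat u-u^*\|_{\hat\Sigma}^2+A_0\lambda|\hat u|_\nu\le\|u^*\|_{\hat\Sigma}^2\le2\kappa^2.$$
Thus $\|\hat u\|_\Sigma\le C$ by (S7), and $\|\hat u-u^*\|_1\le C/\lambda+Cr_*^{1/2}=O(r_*^{1/2})$.

*Case (b): $r_*\lambda^2\to0$.* Let $\Delta=\hat u-u^*$ and $S=\operatorname{supp}(u^*)$. Since $E\nu_j^2\le C$, we have $H=4(C_\Sigma\sum_{j\in S}\nu_j^2)^{1/2}=O_p(r_*^{1/2})$. Comparison with $u=u^*$ gives
$$\|\Delta\|_{\hat\Sigma}^2+A_0\lambda|\Delta|_\nu\le4A_0\lambda|\Delta_S|_\nu\le A_0\lambda H\|\Delta\|_\Sigma.$$
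By (S7),
$$\|\Delta\|_\Sigma^2\le2A_0\lambda H\|\Delta\|_\Sigma+C_2\lambda^2H^2\|\Delta\|_\Sigma^2.$$
As $\lambda H=o_p(1)$, we obtain $\|\Delta\|_\Sigma=O_p(r_*^{1/2}\lambda)$. Finally, $\|\Delta\|_1\le H\|\Delta\|_\Sigma=O_p(r_*\lambda)$. ∎

## S5. Proof of the main results

Write $\Delta_\gamma=\tilde\gamma-\gamma^*$ and $\Delta_\omega=\tilde\omega-\omega^*$. Let $\lambda_n$ and $\lambda_N$ be the values of $\lambda$ in the two problems.

**Proof of Theorem 1.** Condition on the first two batches, and work on the events of Lemmas S1 and S2. The pilot errors are bounded by a constant, so Lemma S3 applies for sufficiently large $A$. By Markov's inequality, in each problem,
$$\|\tilde u-u^*\|_\Sigma=O_p(1),\qquad\|\Sigma(\tilde u-u^*)\|_{\mathcal D^*}=O_p\{\min(1,\lambda)\}.\tag{S8}$$
If $\|u^*\|_0\le r+1$, then $\eta\le C\lambda$. Since $1/h\le\lambda^2$, (S3) gives $\|\tilde u-\hat u\|_{\mathcal D}=O_p(\lambda)$. Hence
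$$\|\tilde u-u^*\|_{\mathcal D}=O_p\{\min(1,\lambda)\}.\tag{S9}$$
When $\lambda>1/5$, we have $\tilde u=0$, and (S8) and (S9) follow directly from (S2) and $\|u^*\|_\Sigma\le\kappa$.

At least one of $\gamma^*$ and $\omega^*$ is $(r+1)$-sparse. Apply (S9) to that vector and (S8) to the other:
$$|\Delta_\omega^\top\Sigma\Delta_\gamma|=O_p\{\tau\min(1,\lambda_N)\min(1,\lambda_n)\}.$$
Now $\lambda^2\le C(\ell+\log N)/h$. Considering $\ell\ge\log N$ and $\ell<\log N$ separately gives
$$|\Delta_\omega^\top\Sigma\Delta_\gamma|=O_p\{\tau\mathcal B(\ell)\}+o_p(\tau n^{-1/2}).\tag{S10}$$

Given all the training data, the $\psi_i$ are i.i.d., and by (2) the bias of $\hat\theta_{\rm B}$ is $-\Delta_\omega^\top\Sigma\Delta_\gamma$. Hölder's inequality gives, conditionally,
$$\|\psi_i\|_{L_{q/2}}\le\kappa^2\|\tilde\omega\|_\Sigma(\sigma_\varepsilon+\|\Delta_\gamma\|_\Sigma)=O_p(\tau).\tag{S11}$$
The centered average is therefore $O_p(\tau n^{-1/2})$. ∎

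**Proof of Theorem 2.** By (S2), $\|e_1\|_{\mathcal D}\le K\kappa$. Since $\lambda_N\to0$, (S8) gives $e_1^\top\Sigma\tilde\omega=1+o_p(1)$. The Cauchy–Schwarz inequality then gives $\|\tilde\omega\|_\Sigma\ge\{1-o_p(1)\}/\kappa$.

Let $V$ be the variance of $\psi_i$ given the training data. Conditioning further on $X_i$ shows that $V\ge c\tau^2\|\tilde\omega\|_\Sigma^2$, so $\tau^2/V=O_p(1)$. By (S11), $V=O_p(\tau^2)$, and the standardized conditional moment of order $q/2>2$ is $O_p(1)$.

Lyapunov's theorem, applied conditionally, shows that the centered average divided by $(V/|\mathcal I_1|)^{1/2}$ is asymptotically standard normal. The same moment bound and the weak law give $\hat\sigma^2/V\to1$ in probability. Finally,
$$n\mathcal B(\ell)^2\le\ell\min(\ell,n)/N\to0,$$
so the bias (S10) is negligible. ∎

**Proof of Theorem 4.** Here $\|u\|_{\mathcal D}=C_\Sigma^{1/2}\|u\|_1$ and $\lambda^2=\log(2ph)/h\to0$.

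The condition $k\ll n/\log d$ implies $k\lambda_n^2\to0$. This is immediate if $n\le p^2$, and otherwise follows from $k\le p<n^{1/2}$. Likewise, $s\ll N/\log d$ implies $s\lambda_N^2\to0$. Thus Lemma S5 applies under either condition on $\tau$.

Apply Lemma S3 conditionally on the pilot. Since $1/h\le\varrho^2$ and $\varrho^2/\lambda\le r_*^{1/2}\varrho$,
$$\|\tilde u-u^*\|_\Sigma=O_p(\varrho),\quad\|\tilde u-u^*\|_1=O_p(r_*^{1/2}\varrho),\quad\|\Sigma(\tilde u-u^*)\|_\infty=O_p(\lambda).\tag{S12}$$
Therefore
$$\begin{aligned}
|\Delta_\omega^\top\Sigma\Delta_\gamma|&\le\min\big\{\|\Delta_\omega\|_1\|\Sigma\Delta_\gamma\|_\infty,\ \|\Delta_\omega\|_\Sigma\|\Delta_\gamma\|_\Sigma,\ \|\Sigma\Delta_\omega\|_\infty\|\Delta_\gamma\|_1\big\}\\
&=O_p\big\{\tau r^{1/2}\lambda_N\min(1,r^{1/2}\lambda_n)\big\}.
\end{aligned}$$
The first two bounds handle $s\le k$, and the third handles $k<s$.

If $N\le p^4$, then $\lambda^2\le C\log d/h$. Otherwise $r\le N^{1/4}$, and
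$$r\lambda_N\lambda_n\le CN^{1/4}\log N/(Nn)^{1/2}=o(n^{-1/2}).$$
Hence (S10) holds with $\ell$ replaced by $r\log d$. The remaining steps in the proofs of Theorems 1 and 2 are unchanged, now with $\|e_1\|_{\mathcal D}=C_\Sigma^{1/2}$. This proves (a).

Under the conditions of (b), the bias is $o_p(\tau n^{-1/2})$. Also (S12) gives $\|\Delta_\omega\|_\Sigma=o_p(1)$ and $\|\Delta_\gamma\|_\Sigma=o_p(\tau)$. Since $X_i^\top\omega^*=v_i/\sigma_v^2$, conditionally on the training data,
$$\|\psi_i-v_i\varepsilon_i/\sigma_v^2\|_{L_2}\le\kappa^2\big(\|\Delta_\omega\|_\Sigma\,\sigma_\varepsilon+\|\tilde\omega\|_\Sigma\|\Delta_\gamma\|_\Sigma\big)=o_p(\tau).$$
Chebyshev's inequality gives the expansion on each half, and averaging proves (b). ∎
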